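# Hansen-Jagannathan estimation with many assets: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrasco and Nokho (2026) estimate a linear stochastic discount factor (SDF) by minimizing a Tikhonov-regularized Hansen-Jagannathan distance. Their main theorem states that the estimator is consistent and asymptotically normal when the number of assets and the sample size grow at unrelated rates, even if the model is misspecified.

This paper proves the theorem by completing a square. The resulting identity removes the regularized inverse from the leading term and leaves one error term for each of the two conditions on the regularization parameter. What remains is a sample mean. The proof gives the same limit, over the same range of regularization parameters, under a subset of the original assumptions.

**Keywords:** Hansen-Jagannathan distance, misspecification, source condition, stochastic discount factor, Tikhonov regularization

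**JEL Codes:** C12, C13, G12

## 1 Introduction

The distance of Hansen and Jagannathan (1997), or HJ-distance, aggregates the pricing errors of a candidate SDF. In the version for excess returns, the weighting matrix is the inverse of the return covariance matrix. The sample version of this inverse does not exist when the number of assets $N$ exceeds the number of periods $T$. Carrasco and Nokho (2026), hereafter CN, replace it by a Tikhonov inverse with parameter $\gamma$. Their main result, Proposition 2, gives the asymptotic distribution of the SDF parameter estimator when $\gamma T\to\infty$ and $\gamma^2T\to0$, with no restriction linking $N$ to $T$.

The difficulty is that the weighting matrix is random, grows in dimension, and may diverge in norm. Under misspecification, its sampling error also contributes to the limit. CN compare the sample regularized inverse with its population version, and the latter with the exact inverse. They insert these comparisons into a decomposition based on estimated betas and study the terms one at a time. This takes seven lemmas and their displays (22) to (46). We know of no other proof.

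This paper avoids comparing inverses. The estimation error is a function of one $(K+1)\times(K+1)$ quadratic form, where $K$ is the number of factors, and completing a square linearizes the whole form. The regularized inverse enters only through its definition and a bound on its norm. No beta is estimated, and the central limit theorem is applied once.

The argument has three by-products. First, it gives a rate for the remainder. Second, it gives the distribution of the regularized HJ-distance in a few more lines. Third, it dispenses with several of CN's assumptions. This matters because their complete list cannot hold simultaneously, whereas the subset used here can.

The proof draws on several earlier ideas. For fixed $N$, the distribution under misspecification is due to Kan and Robotti (2008); see Hall and Inoue (2003) for general GMM. Our leading term is a matrix version of the dual criterion of Hansen, Heaton, and Luttmer (1995), who showed that estimating its multiplier has no first-order effect. CN use that fact for the distance, though not for the parameter. Remainders that are products of two errors are also central to debiased inference in inverse problems (Bennett, Kallus, Mao, Newey, Syrgkanis, and Uehara (2023)). Source conditions and the norm bound on the Tikhonov inverse are classical (Carrasco, Florens, and Renault (2007)). Transferring a source condition to the sample operator is a familiar step in learning theory (Bauer, Pereverzev, and Rosasco (2007)). What we add is the particular square to complete, and the observation that it yields the whole theorem. Like CN, we take from the literature a covariance inequality and a central limit theorem for dependent arrays. Neither involves regularization.

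Section 2 sets out the model and the idea of the proof. Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs. Appendix B, which the proofs do not use, compares the assumptions with those of CN.

## 2 Misspecified linear SDF with many assets

### 2.1 Pricing errors and assumptions

We keep the notation of CN. Let $r_t$ contain $N$ excess returns and let $f_t$ contain $K$ factors, which do not depend on $N$. The vector $Y_t=[f_t',r_t']'$ has mean and variance

$$\mu=\begin{bmatrix}\mu_1\\ \mu_2\end{bmatrix},\qquad V=\begin{bmatrix}V_{11}&V_{12}\\ V_{21}&V_{22}\end{bmatrix}.$$

Their sample counterparts, with divisor $T$, are $\hat\mu$ and $\hat V$. A tilde denotes centering at the population mean. Set $\Sigma=V_{22}/N$, $\hat\Sigma=\hat V_{22}/N$, and $\|v\|_N^2=v'v/N$.

The pseudo-true parameter, the SDF, and the pricing errors are

$$\theta_{HJ}=(V_{12}\Sigma^{-1}V_{21})^{-1}V_{12}\Sigma^{-1}\mu_2,\qquad y_t=1-\tilde f_t'\theta_{HJ},\qquad \alpha=\mu_2-V_{21}\theta_{HJ}.$$

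The squared HJ-distance is $\delta^2=\alpha'\Sigma^{-1}\alpha/N$. Define $\beta=V_{21}V_{11}^{-1}$, $\lambda=V_{11}\theta_{HJ}$, and $\epsilon_t=\tilde r_t-\beta\tilde f_t$. By construction,

$$\tilde r_t=\beta\tilde f_t+\epsilon_t,\qquad \mu_2=\alpha+\beta\lambda,\qquad \beta'\Sigma^{-1}\alpha=0. \tag{1}$$

Throughout, $N=N_T$ is an arbitrary sequence tending to infinity with $T$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The symbols $O$ and $O_p$ refer to these norms.

**Assumption 1.** *For some $\rho>0$:*

*(i) For each $N$, the process $(Y_t)$ is strictly stationary. Its strong mixing coefficients are bounded by a sequence $m(l)$, independent of $N$, with $\sum_{l\ge1}m(l)^{\rho/(2+\rho)}<\infty$.*

*(ii) $E\|f_t\|^{4+2\rho}<\infty$ and $E\|r_t\|_N^{4+2\rho}=O(1)$.*

**Assumption 2.** *(i) $V_{11}$ and $V_{22}$ are nonsingular, and $C_\beta=\beta'\Sigma^{-1}\beta/N$ has a positive definite limit.*

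*(ii) $\|\Sigma^{-2}\alpha\|_N=O(1)$, and $\|\Sigma^{-2}\beta_k\|_N=O(1)$ for each column $\beta_k$ of $\beta$.*

Assumption 1 consists of CN's Assumptions 2(i), 2(iii), and 4(i). Assumption 2 consists of their Assumptions 1(iii) and 3. Its part (ii) is their source condition, which places $\alpha$ and the $\beta_k$ in the range of $\Sigma^2$.

### 2.2 Overview of the proof

The Tikhonov inverse is

$$\hat\Sigma_\gamma^{-1}=(\hat\Sigma^2+\gamma I)^{-1}\hat\Sigma,\qquad \gamma>0.$$

It is symmetric and satisfies

$$\hat\Sigma_\gamma^{-1}(\hat\Sigma^2+\gamma I)=\hat\Sigma,\qquad \|\hat\Sigma_\gamma^{-1}\|\le\sup_x\frac{|x|}{x^2+\gamma}=\frac1{2\sqrt\gamma}. \tag{2}$$

We need to expand a form $\hat M'\hat\Sigma_\gamma^{-1}\hat M$, where $\hat M$ estimates a matrix $M=\Sigma^2A$ with $A$ bounded. The idea is to center $\hat M$ at $(\hat\Sigma^2+\gamma I)A$ instead of $M$. This center is also within $O_p(T^{-1/2})$ of $\hat M$, and it cancels the inverse by the first part of (2). The inverse then survives only between two factors of order $T^{-1/2}$, where the second part of (2) is enough.

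## 3 Asymptotic theory of the regularized estimator

From now on, $\gamma T\to\infty$ and $\gamma^2T\to0$. Equivalently,

$$\tau_T=\gamma\sqrt T+\frac1{\sqrt{\gamma T}}\to0.$$

### 3.1 Expansion of a regularized quadratic form

The following lemma is algebraic and does not use the asset pricing model.

**Lemma 1.** *Let $\Sigma,\hat\Sigma$ be any symmetric $N\times N$ matrices and let $A,\hat M$ be $N\times d$ matrices. Put $P=\Sigma A$ and $M=\Sigma^2A$. Suppose that $\Sigma$ and $A$ are $O(1)$, and that $\hat\Sigma-\Sigma$ and $\hat M-M$ are $O_p(T^{-1/2})$. Then*

$$\hat M'\hat\Sigma_\gamma^{-1}\hat M=\hat M'P+P'\hat M-P'\hat\Sigma P+O_p\big(\tau_T/\sqrt T\big).$$

The leading term is linear in $(\hat M,\hat\Sigma)$ and does not depend on $\gamma$.

### 3.2 Distribution of the SDF parameter estimator

The estimator and the regularized squared distance $\hat\delta_\gamma^2$ are the minimizer and the minimum of

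$$(\hat\mu_2-\hat V_{21}\theta)'\hat\Sigma_\gamma^{-1}(\hat\mu_2-\hat V_{21}\theta)/N.$$

Thus

$$\hat\theta_{HJ}^\gamma=(\hat V_{12}\hat\Sigma_\gamma^{-1}\hat V_{21})^{-1}\hat V_{12}\hat\Sigma_\gamma^{-1}\hat\mu_2. \tag{3}$$

The proof shows that the $K\times K$ inverse exists with probability tending to one. As in CN, let $\tilde u_t=\tilde r_t'\Sigma^{-1}\alpha/N$ and

$$h_t=\tilde f_ty_t+\lambda+C_\beta^{-1}\frac{\beta'\Sigma^{-1}}{N}(\epsilon_ty_t-\tilde r_t\tilde u_t)+C_\beta^{-1}V_{11}^{-1}\tilde f_t\frac{\epsilon_t'\Sigma^{-1}\alpha}{N}.$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $N,T\to\infty$ with $\gamma T\to\infty$ and $\gamma^2T\to0$. Then:*

1. $\hat\theta_{HJ}^\gamma-\theta_{HJ}\xrightarrow{P}0$.

2. $\sqrt T(\hat\theta_{HJ}^\gamma-\theta_{HJ})=V_{11}^{-1}\,T^{-1/2}\sum_{t=1}^Th_t+O_p(\tau_T)$.

3. $\sqrt T(\hat\theta_{HJ}^\gamma-\theta_{HJ})\xrightarrow{d}\mathcal N(0_K,V_{11}^{-1}SV_{11}^{-1})$, *where* $S=\lim\operatorname{var}\big(T^{-1/2}\sum_{t=1}^Th_t\big)$.

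Parts 1 and 3 are Proposition 2 of CN. As in their statement, part 3 presupposes that the limit defining $S$ exists. Parts 1 and 2 do not need this. The matrix $S$ may be singular, and $\alpha=0$ is allowed.

The same expansion covers the distance.

**Corollary 1.** *Under the conditions of Proposition 1,*

$$\sqrt T(\hat\delta_\gamma^2-\delta^2)=T^{-1/2}\sum_{t=1}^Tl_t+O_p(\tau_T),\qquad l_t=2y_t\tilde u_t-\tilde u_t^2+\delta^2.$$

*If $\operatorname{var}(T^{-1/2}\sum_tl_t)\to v$, the left side converges in distribution to $\mathcal N(0,v)$.*

This is the Tikhonov case of CN's Proposition 6, whose $l_t$ differs from ours by a nonrandom term of order $\gamma$.

## 4 Conclusion

Under the source condition, a Tikhonov-weighted quadratic form equals a linear function of the sample moments up to two errors. One is a regularization bias of order $\gamma$. The other is a squared sampling error of order $1/(T\sqrt\gamma)$. The conditions $\gamma^2T\to0$ and $\gamma T\to\infty$ say exactly that these two bounds are $o(T^{-1/2})$. The theorem of CN then follows from the central limit theorem for a mean.

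## 5 Appendix A: Proofs

### 5.1 Proof of Lemma 1

Define

$$L(X)=\hat M'X+X'\hat M-X'\hat\Sigma X,\qquad Q=\hat\Sigma A,\qquad D=\hat M-(\hat\Sigma^2+\gamma I)A.$$

Expanding $D'\hat\Sigma_\gamma^{-1}D$ with the first part of (2) gives the identity

$$\hat M'\hat\Sigma_\gamma^{-1}\hat M=L(Q)-\gamma A'\hat\Sigma A+D'\hat\Sigma_\gamma^{-1}D. \tag{4}$$

We have $Q-P=(\hat\Sigma-\Sigma)A=O_p(T^{-1/2})$. Hence $\hat M$, $\hat\Sigma P$, and $\hat\Sigma Q$ all equal $M+O_p(T^{-1/2})$, and

$$L(Q)-L(P)=(Q-P)'(\hat M-\hat\Sigma Q)+(\hat M-\hat\Sigma P)'(Q-P)=O_p(1/T).$$

Since $\gamma=o(T^{-1/2})$, we also have $D=\hat M-\hat\Sigma Q-\gamma A=O_p(T^{-1/2})$. By the second part of (2), the last term of (4) is $O_p(1/(T\sqrt\gamma))$. The middle term is $O_p(\gamma)$. All three errors are $O_p(\tau_T/\sqrt T)$. ∎

### 5.2 Proof of Proposition 1

We use two published results on dependent variables.

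**Covariance inequality** (Dehling and Philipp (1982), Lemma 2.2). Let $U_1,U_2$ take values in a separable Hilbert space, and let $m$ be the strong mixing coefficient between their $\sigma$-fields. If $p,q>1$ and $1/p+1/q<1$, then

$$|E\langle U_1,U_2\rangle-\langle EU_1,EU_2\rangle|\le15\,m^{1-1/p-1/q}\,\|U_1\|_{L^p}\|U_2\|_{L^q}. \tag{5}$$

The case $p=\infty$ follows by letting $p\to\infty$.

**Central limit theorem** (a special case of Neumann (2013), Theorem 2.1). For each $T$, let $Z_1,\dots,Z_T$ be centered real variables. Suppose that $\sum_tEZ_t^2=O(1)$, that $\operatorname{var}(\sum_tZ_t)\to\sigma^2\in[0,\infty)$, and that $\sum_tE[Z_t^21\{|Z_t|>\varepsilon\}]\to0$ for every $\varepsilon>0$. Suppose also that a summable sequence $(\vartheta_l)$ satisfies

$$|\operatorname{cov}(gZ_s,Z_{s+l})|\le\vartheta_l/T,\qquad |\operatorname{cov}(g,Z_{s+l}Z_t)|\le\vartheta_l/T \tag{6}$$

for all $1\le s<s+l\le t\le T$ and every measurable function $g$ of $Z_1,\dots,Z_s$ with $|g|\le1$. Then $\sum_tZ_t\xrightarrow{d}\mathcal N(0,\sigma^2)$.

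**Lemma 2.** *Let Assumption 1(i) hold. Let $X_t=\varphi_N(Y_t)$ be a vector, whose dimension may depend on $N$, with $EX_t=0$ and $E\|X_t\|^{2+\rho}=O(1)$.*

1. $T^{-1/2}\sum_tX_t=O_p(1)$.

2. *If the dimension is fixed and $\operatorname{var}(T^{-1/2}\sum_tX_t)\to S_X$, then $T^{-1/2}\sum_tX_t\xrightarrow{d}\mathcal N(0,S_X)$.*

**Proof of Lemma 2.** Put $\vartheta_l=c\,m(l)^{\rho/(2+\rho)}$ with $c$ a large constant. This sequence is summable. By (5) with $p=q=2+\rho$, we have $|EX_t'X_{t+l}|\le\vartheta_l$. Hence $E\|T^{-1/2}\sum_tX_t\|^2=O(1)$, which gives part 1.

For part 2, the Cramér-Wold device lets us take $X_t$ scalar. Set $Z_t=X_t/\sqrt T$. The Lindeberg condition holds because $\sum_tE|Z_t|^{2+\rho}=O(T^{-\rho/2})$. The two bounds in (6) follow from (5) with $(p,q)=(2+\rho,2+\rho)$ and $(p,q)=(\infty,1+\rho/2)$. ∎

**Proof of Proposition 1.**

*Sample moments.* Divide $r_t$ by $\sqrt N$, and with it $\mu_2$, $V_{21}$, $\alpha$, $\beta$, and $\epsilon_t$, keeping the same symbols. The quantities in Proposition 1 and Corollary 1 keep their values, as do $\Sigma$ and $\hat\Sigma$, but the factors $1/N$ disappear from their formulas. In particular, $\Sigma=V_{22}$ and $\hat\Sigma=\hat V_{22}$.

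Now $E\|Y_t\|^{4+2\rho}=O(1)$, so $\mu$ and $V$ are $O(1)$. Since $\|\operatorname{vec}(\tilde Y_t\tilde Y_t')\|=\|\tilde Y_t\|^2$, Lemma 2 applies to both $\tilde Y_t$ and $\operatorname{vec}(\tilde Y_t\tilde Y_t'-V)$. Together with $\hat V=T^{-1}\sum_t\tilde Y_t\tilde Y_t'-(\hat\mu-\mu)(\hat\mu-\mu)'$, it gives

$$\hat\mu=\mu+O_p(T^{-1/2}),\qquad \hat V=\frac1T\sum_{t=1}^T\tilde Y_t\tilde Y_t'+O_p(T^{-1})=V+O_p(T^{-1/2}). \tag{7}$$

*Expansion.* Let $a=\hat\mu_2-\hat V_{21}\theta_{HJ}$ and

$$M=[V_{21},\ \alpha],\qquad \hat M=[\hat V_{21},\ a],\qquad A=\Sigma^{-2}M,\qquad P=\Sigma^{-1}M=[\Pi,\ \nu].$$

Since $V_{21}=\beta V_{11}$, Assumption 2(ii) gives $A=O(1)$, and so $P=O(1)$. By Assumption 2(i), the matrix $H=V_{12}\Sigma^{-1}V_{21}=V_{11}C_\beta V_{11}$ has a positive definite limit. Hence $\theta_{HJ}=H^{-1}\Pi'\mu_2=O(1)$, and (7) gives $\hat M-M=O_p(T^{-1/2})$.

Lemma 1 therefore applies to $G=\hat M'\hat\Sigma_\gamma^{-1}\hat M$. Partition $G$ into blocks of sizes $K$ and $1$. Then

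$$
\begin{aligned}
G_{11}&=\hat V_{12}\Pi+\Pi'(\hat V_{21}-\hat\Sigma\Pi)+O_p(\tau_T/\sqrt T)=H+O_p(T^{-1/2}),\\
G_{12}&=\hat V_{12}\nu+\Pi'(a-\hat\Sigma\nu)+O_p(\tau_T/\sqrt T)=\frac1T\sum_{t=1}^Tg_t+O_p(\tau_T/\sqrt T),
\end{aligned}
\tag{8}
$$

where the second equality in each line uses (7), and

$$g_t=\tilde f_t\tilde u_t+\Pi'(\mu_2+\tilde r_ty_t-\tilde r_t\tilde u_t),\qquad \tilde u_t=\tilde r_t'\nu.$$

The vector $g_t$ is centered, because $E[\tilde f_t\tilde u_t]=V_{12}\nu=0$ by (1), and $\mu_2+E[\tilde r_ty_t]=\alpha=E[\tilde r_t\tilde u_t]$. Also $\|g_t\|\le c(1+\|\tilde Y_t\|^2)$ for a constant $c$, so Lemma 2 applies to $g_t$. In particular, $G_{12}=O_p(T^{-1/2})$.

*Consistency.* By (8), $G_{11}$ is invertible with probability tending to one, and $G_{11}^{-1}=H^{-1}+O_p(T^{-1/2})$. Subtracting $\theta_{HJ}$ from (3) gives

$$\sqrt T(\hat\theta_{HJ}^\gamma-\theta_{HJ})=\sqrt T\,G_{11}^{-1}G_{12}=H^{-1}\frac1{\sqrt T}\sum_{t=1}^Tg_t+O_p(\tau_T). \tag{9}$$

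The right side is $O_p(1)$, which proves part 1.

*Distribution.* We have $\Pi'=V_{11}\beta'\Sigma^{-1}$, so $\Pi'\beta=V_{11}C_\beta$. By (1), $\Pi'\alpha=0$ and $\tilde u_t=\epsilon_t'\Sigma^{-1}\alpha$. Substituting $\mu_2+\tilde r_ty_t=\alpha+\beta(\tilde f_ty_t+\lambda)+\epsilon_ty_t$ into $g_t$ yields

$$g_t=V_{11}C_\beta(\tilde f_ty_t+\lambda)+V_{11}\beta'\Sigma^{-1}(\epsilon_ty_t-\tilde r_t\tilde u_t)+\tilde f_t\epsilon_t'\Sigma^{-1}\alpha=V_{11}C_\beta h_t.$$

Thus $H^{-1}g_t=V_{11}^{-1}h_t$, and (9) is part 2. Part 3 follows from Lemma 2 applied to $h_t=V_{11}H^{-1}g_t$. ∎

### 5.3 Proof of Corollary 1

Keep the scaling and notation of the previous proof. The minimum of the sample criterion is

$$\hat\delta_\gamma^2=G_{22}-G_{12}'G_{11}^{-1}G_{12}=G_{22}+O_p(1/T).$$

By Lemma 1, (7), and $\nu'\mu_2=\nu'\alpha=\delta^2$,

$$G_{22}=2\nu'a-\nu'\hat\Sigma\nu+O_p(\tau_T/\sqrt T)=\delta^2+\frac1T\sum_{t=1}^Tl_t+O_p(\tau_T/\sqrt T).$$

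The variable $l_t$ is centered because $E[y_t\tilde u_t]=0$ and $E\tilde u_t^2=\delta^2$. It is bounded by $c(1+\|\tilde Y_t\|^2)$ in absolute value, so Lemma 2 applies. ∎

## 6 Appendix B: Comparison with the assumptions of Carrasco and Nokho

Two of CN's assumptions leave some uniformity implicit. We have stated both in the form that CN's proof uses. This appendix shows that the theorem fails under the weaker readings, and explains why the omitted assumptions matter. Returns are in their original units unless stated otherwise.

**Mixing**

CN write their mixing coefficient with a supremum over coordinates. Their Lemmas 5, 7, and 8 apply it to functions of the whole return vector, as Assumption 1(i) permits.

Mixing of each pair $(\epsilon_{it},f_{kt})$ alone would not suffice. Let $f_{1t}$ be i.i.d. standard normal and let $f_{2t}=\xi f_{1t}$, where $\xi$ is a single independent fair sign. With i.i.d. errors independent of the factors, every such pair is i.i.d. and $V_{11}=I_2$. Yet $\hat V_{21}$ has rank at most one in every sample, so (3) is undefined.

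**Source condition**

For a fixed $N$, every vector lies in the range of the invertible matrix $\Sigma^2$. CN explain their condition as controlling $\Sigma^{-2}\alpha$ and $\Sigma^{-2}\beta_k$ as $N\to\infty$, and their Lemma 6 uses a bound that is uniform in $N$. This is Assumption 2(ii). The following example shows that it cannot be replaced by the fixed-$N$ reading.

Let $K=1$, $s=N^{-1/4}$, and $b=1_N/\sqrt N$. Let $e$ be a unit vector orthogonal to $b$, and set

$$r_t=1_N(f_t+sz_t)+e(1+z_t)+\eta_t.$$

Here $f_t,z_t\sim\mathcal N(0,1)$ and $\eta_t\sim\mathcal N(0,I-bb')$ are independent of each other and over time. Then $\beta=1_N$, $\mu_2=e$, and $V_{22}e=s1_N+2e$. It follows that

$$\theta_{HJ}=-s/2,\qquad \alpha=V_{22}e/2,\qquad \delta^2=1/2,\qquad C_\beta=2/(2+s^2).$$

The largest eigenvalue of $\operatorname{var}(\epsilon_t)$ is at most $\sqrt N+2$. The variances in CN's Assumptions 4(ii), 4(iii), and 4(iv) equal $\delta^2$, $C_\beta$, and $\delta^2$. All their assumptions thus hold under the fixed-$N$ reading.

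Take $N=T$ and rescale returns as in Section 5.2. Then $V_{21}=b$, while $\mu_2$ and $\Sigma-(1+s^2)bb'$ are $O(T^{-1/2})$. By (7), Lemma 1 applies with $(1+s^2)bb'$ in place of $\Sigma$, with $A=[(1+s^2)^{-2}b,\ 0]$, and with $\hat M=[\hat V_{21},\ \hat\mu_2]$. It gives

$$\hat V_{12}\hat\Sigma_\gamma^{-1}\hat V_{21}\xrightarrow{P}1,\qquad \hat V_{12}\hat\Sigma_\gamma^{-1}\hat\mu_2=O_p(T^{-1/2}).$$

Hence $\sqrt T(\hat\theta_{HJ}^\gamma-\theta_{HJ})=T^{1/4}/2+O_p(1)$, which diverges.

**Omitted assumptions**

We do not use the restrictions on $\Sigma_\epsilon=\operatorname{var}(\epsilon_t)$ in CN's Assumption 1(i), nor their Assumptions 1(ii), 2(ii), and 4(ii)-(iv). Under Assumptions 1 and 2, two of these conditions conflict. Indeed, $\tilde u_t=\epsilon_t'\Sigma^{-1}\alpha/N$ by (1), so

$$\delta^2=\operatorname{var}(\tilde u_t)\le\frac{\|\Sigma_\epsilon\|}{N}\,\|\Sigma^{-1}\alpha\|_N^2=O\!\left(\frac{\|\Sigma_\epsilon\|}{N}\right).$$

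Their condition $\|\Sigma_\epsilon\|=o(N)$ therefore forces $\delta^2\to0$. By the Cauchy-Schwarz inequality and (5),

$$|\operatorname{cov}(\tilde u_t,\tilde u_{t+l})|\le\min\{\delta^2,\ c\,m(l)^{\rho/(2+\rho)}\}.$$

Dominated convergence gives $\operatorname{var}(T^{-1/2}\sum_t\tilde u_t)\to0$, whereas their Assumption 4(ii) requires a positive limit. Proposition 1 uses neither condition, so it applies whichever one is dropped.

Assumptions 1 and 2 are themselves compatible with misspecification that does not vanish. Take $K=1$ and orthogonal vectors $\alpha,\beta$ with $\|\alpha\|_N=\|\beta\|_N=1$. For a fixed $\lambda$, let

$$r_t=\alpha+\beta(f_t+\lambda)+\alpha z_t+\eta_t,$$

where $[f_t,z_t,\eta_t']'$ is i.i.d. $\mathcal N(0,I_{N+2})$. Both $\alpha$ and $\beta$ are eigenvectors of $\Sigma$ with eigenvalue $1+1/N$. Hence (1) and Assumptions 1 and 2 hold, and $\delta^2=C_\beta=N/(N+1)\to1$.

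## References

Bauer, F., S. Pereverzev, and L. Rosasco (2007): "On regularization algorithms in learning theory," *Journal of Complexity*, 23(1), 52–72.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2023): "Source Condition Double Robust Inference on Functionals of Inverse Problems," arXiv:2307.13793.

Carrasco, M., J.-P. Florens, and E. Renault (2007): "Linear Inverse Problems in Structural Econometrics: Estimation Based on Spectral Decomposition and Regularization," in *Handbook of Econometrics*, vol. 6, pp. 5633–5751. Elsevier.

Carrasco, M., and C. Nokho (2026): "Hansen-Jagannathan distance with many assets," CIRANO Working Paper 2026s-13.

Dehling, H., and W. Philipp (1982): "Almost Sure Invariance Principles for Weakly Dependent Vector-Valued Random Variables," *The Annals of Probability*, 10(3), 689–701.

Hall, A. R., and A. Inoue (2003): "The large sample behaviour of the generalized method of moments estimator in misspecified models," *Journal of Econometrics*, 114(2), 361–394.

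Hansen, L. P., J. Heaton, and E. G. J. Luttmer (1995): "Econometric Evaluation of Asset Pricing Models," *The Review of Financial Studies*, 8(2), 237–274.

Hansen, L. P., and R. Jagannathan (1997): "Assessing Specification Errors in Stochastic Discount Factor Models," *The Journal of Finance*, 52(2), 557–590.

Kan, R., and C. Robotti (2008): "Specification tests of asset pricing models using excess returns," *Journal of Empirical Finance*, 15(5), 816–838.

Neumann, M. H. (2013): "A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics," *ESAIM: Probability and Statistics*, 17, 120–134.
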